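# THE NUMBER OF STEPS OF THE MULTIPLEX METHOD FOR PROBLEMS WITH ONE OR TWO EQUATIONS

Claude

*Autonomous unpublished manuscript*

We determine how the largest number of steps of Frisch's multiplex method grows with the number $N$ of variables of a linear programme when the number of equations is fixed. Part I treats one equation. The largest number of steps is of order $N^2$ if no variable has two finite bounds. With two-sided bounds it is exponential, even for the constraints $\sum x_j\le b$, $0\le x_j\le u_j$ and a start at the origin. Part II shows that with two equations it is exponential, from a suitable initial point, even if all bounds are $x_j\ge0$ and the polyhedron is bounded. Such a polyhedron has fewer than $N^2/2$ vertices. In both constructions the slacks are the dependent variables, and the data have polynomially many digits.

## I. PROBLEMS WITH ONE EQUATION

**1. Formulation of the Problem, Statement of the Results.** Let the preference function $\sum_{j=1}^n c_jx_j$ have a finite maximum on the polyhedron $\mathfrak M$ given by

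$$\sum_{j=1}^n a_{ij}x_j+x_{n+i}=b_i,\qquad i=1,\dots,m, \tag{1}$$

$$l_j\le x_j\le u_j,\qquad j=1,\dots,N=n+m. \tag{2}$$

The bounds $l_j<u_j$ may be infinite. A variable is *two-sided* if both its bounds are finite. As in Abrham [1], we call $x_1,\dots,x_n$ the *basic* variables, regard $\mathfrak M$ as a subset of their space, and measure lengths there. The other variables are *dependent*.

The multiplex method of Frisch [2], in the form given in [1, I.3], adjusts an operation set until all regression coefficients are sign correct and all direction numbers are admissible. These are the Kuhn–Tucker conditions for the direction $d=d(x)$ to be the orthogonal projection of $c$ on the cone of vectors admissible at $x$. If $d=0$, the point $x$ is optimal. Otherwise the method moves along $d$ as far as $\mathfrak M$ permits. We call this move a *step*. The steps do not depend on how the operation set is found. We do not count the adjustments of that set, and we do not use the optional shortcut in the Remark of [1, I.3].

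Finiteness of the method is the subject of [1, I.4]. In the example of [1, I.6], one variable reaches its upper bound and afterwards travels all the way to its lower bound. We ask how often such a reversal can occur when there are very few equations. For $m=1$ the variables interact through a single number, and the problem itself can be solved by sorting. For unrestricted $m$, exponential behaviour is known from Morin, Prabhu and Zhang [4].

**Theorem 1.** *Let $k\ge1$ and $n=7k+4$. There are positive integers $c_j,u_j,b$, with a number of digits polynomial in $k$, for which the following holds. If the multiplex method is applied to*

$$\max\sum_{j=1}^n c_jx_j,\qquad \sum_{j=1}^n x_j+x_{n+1}=b,\qquad 0\le x_j\le u_j\ \ (j\le n),\qquad x_{n+1}\ge0,$$

*from the point $x_1=\dots=x_n=0$, then $x_1$ travels from $0$ to $u_1$ at least $2^k$ times. In particular, there are at least $2^k$ steps.*

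**Theorem 2.** *Let $m=1$. If $\kappa$ variables are two-sided, there are at most $2^{\kappa+1}N^3$ steps from any initial point. If $\kappa=0$, there are at most $N(N+1)/2$ steps. For every $N=3q+2$, $q\ge 1$, some problem with $\kappa=0$ and some initial point require at least $q^2$ steps.*

**Theorem 3.** *Let $k\ge1$. There is a problem with $m=2$, $N=6k+3$, the sole bounds $x_j\ge0$ and a bounded set $\mathfrak M$, on which the method makes at least $2^k$ steps from a suitable initial point. The data and the initial point are rational, with a number of digits polynomial in $k$.*

We may always add basic variables with zero coefficients and equations $x_{n+i}=1$. Together with Lemma 1 below, the theorems therefore settle every fixed $m\ge1$:

| Largest number of steps | $m=1$ | fixed $m\ge2$ |
|---|---|---|
| no two-sided variables | $\Theta(N^2)$ | $2^{\Theta(N)}$ |
| two-sided variables allowed | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ |

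**2. The Path and the Prices.** We let the step from $x$ to $x+\lambda d$ take the time $\lambda$. This gives a polygonal *path* $x(t)$, which stays at the optimum once it has arrived there. The first lemma is known; see, for instance, [5].

**Lemma 1.** *The right derivative of the path is $d(x(t))$. The set $Z$ of variables that lie at a bound in the interior of a step is different for different steps. Hence there are at most $2^N$ steps.*

Proof. Let $\mathfrak N(x)$ be the cone of outer normals at $x$. The vector $d=d(x)$ is the unique shortest vector of $c-\mathfrak N(x)$. It is also characterized by three conditions: it is admissible, $c-d\in\mathfrak N(x)$, and $(c-d)\cdot d=0$.

The last two conditions give $c-d\in\mathfrak N(y)$ at every point $y$ of the step. Thus $d(y)=d$ in its interior. At its end $d$ is inadmissible, so $|d(y)|<|d|$ there. Finally, $d$ is the projection of $c$ on the subspace along which the variables of $Z$ are constant. So $Z$ determines $|d|$ and cannot recur. ∎

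For a real number $v$, write

$$[v]_j=\begin{cases}\max(v,0)&\text{if }x_j=l_j,\\ v&\text{if } l_j<x_j<u_j,\\ \min(v,0)&\text{if }x_j=u_j.\end{cases}$$

By the Kuhn–Tucker conditions there are multipliers $p_i$, which we call *prices*, such that

$$d_j=\Big[c_j-\sum_i a_{ij}p_i\Big]_j,\qquad j=1,\dots,n. \tag{3}$$

Suppose that the dependent variables are slacks, with the sole bounds $x_{n+i}\ge0$. Then $d$ is characterized by (3) together with

$$p_i=0\ \text{ if }x_{n+i}>0;\qquad p_i\ge0,\quad \sum_j a_{ij}d_j\le0,\quad p_i\sum_j a_{ij}d_j=0\ \text{ if }x_{n+i}=0. \tag{4}$$

We shall also use *auxiliary problems*, in which one equation $\sum a_jx_j=b$ has no slack. Its price $p$ may have either sign, and (4) is replaced for it by $\sum a_jd_j=0$. Lemma 1 applies to these problems too. It also applies when the maximum is infinite, the last piece of the path being then a ray.

**Lemma 2.** *Suppose that $p+\Lambda\ge0$ along the path of an auxiliary problem. Give the equation a nonnegative slack and replace each $c_j$ by $c_j+\Lambda a_j$. Then the path is unchanged.*

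Proof. The same velocities satisfy (3) and (4) with the price $p+\Lambda$. ∎

**3. The Motion of a Block.** A *block* is a finite set $S$ of variables with coefficients $c_j$ and bounds $0\le x_j\le u_j\le\infty$. An *environment* is a pair $(W,F)$, where $W$ is a positive integer and $F$ is real. The motion of $S$ in this environment is defined by

$$\dot x_j=[c_j-p]_j,\qquad F-Wp+\sum_{j\in S}[c_j-p]_j=0. \tag{5}$$

The left side of the last equation is continuous and strictly decreasing in $p$, so it determines $p$.

To see that the motion is polygonal, adjoin $W$ unbounded variables with coefficients $F/W$ and keep the sum of all variables constant. Then (5) describes the path of this auxiliary problem. More generally, any $W$ further variables that move with velocities $c_j-p$ act on $S$ as the environment $(W,F)$, where $F$ is the sum of their coefficients.

**Lemma 3.** *Let $|c_j|\le C$ on $S$ and $W+|S|\le\nu$.*

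*(a) We have $\min(F/W,-C)\le p\le\max(F/W,C)$.*

*(b) Let $P\ge C$. If $F\ge2\nu P$, then $p\ge P$. If $F\le-2\nu P$, then $p\le-P$.*

*(c) Over an interval of length $t$, the quantity $W\int p$ equals $Ft$ plus the increment of $\sum_{j\in S}x_j$.*

Proof. By (5), $p$ is a convex combination of $F/W$ and of the coefficients of the moving variables. This gives (a). If $F\ge2\nu P$, the left side of the equation in (5) at $p=P$ is at least $F-WP-2P|S|\ge0$. The other half of (b) is symmetric. Integration of (5) gives (c). ∎

**4. The Doubling Construction.** Fix $k$ and put $\nu=7k+4$. For $i=0,\dots,k$ we construct a block $S$ of $7i+1$ variables, with integer coefficients and finite positive upper bounds. With it come integers

$$W=1+3(k-i),\qquad F,\qquad C\ge\max(1,|F|,\max_j|c_j|),\qquad E=5\nu C,\qquad \tau\ge1,\qquad T\ge1 .$$

The *programme* of $S$ is the following motion. The block starts at $x=0$. It spends the time $\tau$ in the environment $(W+1,F-E)$ and then the time $T$ in the environment $(W,F)$. We call these the first and the second *stage*.

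**Lemma 4.** *The blocks can be chosen so that $x_1$ travels from $0$ to $u_1$ at least $2^i$ times during the programme of the $i$-th block. Their data are rational, with a number of digits polynomial in $k$.*

Proof. For $i=0$ take one variable with $c_1=0$, $u_1=1$, and put $F=0$, $C=\tau=T=1$. In the first stage $p\le-2$ by Lemma 3(b), so $x_1$ reaches $1$. It stays there in the second stage.

Let $S$ be the block for some $i<k$. Then $W\ge4$ and $W+|S|+5\le\nu$, so Lemma 3 applies in every environment used below. Put

$$\gamma=2\nu E,\qquad \alpha=4\nu\gamma,\qquad \beta=\alpha+E+3\gamma,\qquad U=\lceil\max u_j\rceil,\qquad D=U+2(\tau+T).$$

The next block $S^*$ consists of $S$ and seven new variables:

- $g_1,g_2,g_3$, each with coefficient $\gamma$;
- $e_1,e_2$, each with coefficient $-E$;
- $v$, with coefficient $-\alpha$;
- $w$, with coefficient $\beta$.

Put $W^*=W-3$, $F^*=F-3\gamma$, $C^*=\beta$ and $E^*=5\nu\beta$. We shall choose the bounds of the new variables so that the second stage of $S^*$ consists of the following six phases. Here $g$ stands for all three of $g_1,g_2,g_3$.

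| Phase | Duration | New variables in motion | Environment of $S$ |
|---|---|---|---|
| 1 | $U$ | $g,e_1,e_2,v,w$ | $(W+4,\ F-E+3\gamma)$ |
| 2 | $\tau$ | $e_1,e_2,v,w$ | $(W+1,\ F-E)$ |
| 3 | $T$ | $e_2,v,w$ | $(W,\ F)$ |
| 4 | $D$ | $g,e_2,w$ | $(W+2,\ F+\alpha+3\gamma)$ |
| 5 | $\tau$ | $g,e_2$ | $(W+1,\ F-E)$ |
| 6 | $T$ | $g$ | $(W,\ F)$ |

The last column arises from $(W^*,F^*)$ by adding the number of the moving new variables and the sum of their coefficients. Let $T^*$ be the total duration.

*The price.* Let $S$ alone start with all its variables at their upper bounds and pass through these six environments. This defines a function $p(t)$. Lemma 3(a) and (b) give

$$\begin{aligned}2C\le p&<\gamma&&\text{in phase 1},\\ -E<p&\le C&&\text{in phases 2, 3, 5, 6},\\ 2\gamma\le p&<\beta&&\text{in phase 4}.\end{aligned} \tag{6}$$

In phases 1 and 4 every positive variable of $S$ falls with speed at least $C\ge1$, and no variable of $S$ leaves zero. Both phases therefore end with $S$ at $x=0$. Consequently $S$ performs its programme in phases 2–3 and again in phases 5–6.

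*The bounds of the new variables.* In the integrals below, the subscripts denote phases. By (6), the difference between the coefficient and $p$ is always negative for $e_1,e_2,v$ and always positive for $w$. Give $e_1$, $v$, $e_2$ the respective upper bounds

$$\int_{1,2}(p+E),\qquad \int_{1,2,3}(p+\alpha),\qquad \int_{1,\dots,5}(p+E).$$

If they start at these bounds, they reach zero at the ends of phases 2, 3, 5 respectively, and stay there.

Put $H=\int_4(p-\gamma)$. By (6),

$$H\ge\gamma D>2\gamma(\tau+T)>\int_{5,6}(\gamma-p).$$

Suppose that the variables $g$ start at a height $h_g>H$ and that $w$ starts at a height $h_w>0$. Give them the respective upper bounds

$$h_g+\int_1(\gamma-p),\qquad h_w+\int_{1,\dots,4}(\beta-p). \tag{7}$$

Then $w$ stops at its upper bound at the end of phase 4 and stays there. The variables $g$ reach their upper bound at the end of phase 1 and rest in phases 2 and 3. In phase 4 they fall by $H$ without reaching zero. In phases 5 and 6 they rise without regaining the upper bound.

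Thus every new variable obeys $\dot x_j=[c_j-p]_j$ and moves exactly in the phases listed. It follows that $S^*$ satisfies (5) in the environment $(W^*,F^*)$.

*The first stage.* It remains to produce the starting position just assumed. For the moment give $g$ and $w$ infinite upper bounds. Start $S^*$ at zero in the environment $(W^*+1,F^*-E^*)$. Lemma 3(b) gives $p\le-2\beta$, so each variable rises with speed at least $1$ until it reaches its upper bound.

Let $\tau^*$ be the least integer exceeding $H$ and all the finite upper bounds. At the time $\tau^*$, all variables except $g$ and $w$ are at their upper bounds. The variables $g$ and $w$ have heights $h_g,h_w\ge\tau^*>H$, and we use these heights in (7). The bounds (7) exceed them, so imposing these bounds does not alter the first stage. The programme of $S^*$ now contains that of $S$ twice.

*The size of the data.* We have $C^*\le75\nu^3C$, so all coefficients, prices and velocities are at most $\nu^{O(k)}$ in absolute value. Hence $\max(U,\tau,T)$ grows by a factor at most $\nu^{O(k)}$ from one block to the next, and remains at most $\nu^{O(k^2)}$.

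Let $\Delta$ be a common denominator of the upper bounds of $S$ and of its positions at the ends of the two stages. For $i=0$ we can take $\Delta=1$. By Lemma 3(c), the integral of $p$ over each of the six phases has a denominator dividing $\Delta W(W+1)(W+2)(W+4)$. In the first stage of $S^*$, count $g$ and $w$ with the environment, whose first component becomes $W+2$. The other variables go from zero to their upper bounds. By Lemma 3(c) again, we may take

$$\Delta^*=\Delta\,W(W+1)(W+2)^2(W+4).$$

All denominators are therefore at most $\nu^{O(k)}$. ∎

**5. Proof of Theorem 1.** Take the block $S$ with $i=k$, so that $W=1$, and define $\gamma$ and $U$ as above. Adjoin variables $z,e,g$ with coefficients $F,-E,3\gamma$. There are now $n=7k+4$ variables.

Let $S$ start at its upper bounds and spend the times $U,\tau,T$ in the environments

$$(3,\ F-E+3\gamma),\qquad(2,\ F-E),\qquad(1,\ F).$$

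As in (6), we have $-E<p<\gamma$ throughout and $p\ge2C$ in the first of these three phases. So $S$ falls to zero and then performs its programme.

Give $e$ the upper bound $u_e=\int_{1,2}(p+E)$. Put $\Lambda=4\gamma$, and let $t_0$ be the least integer exceeding both $u_e$ and $2\gamma(U+\tau+T)$. Put

$$h_g=(3\gamma+\Lambda)t_0,\qquad h_z=(F+\Lambda)t_0,\qquad u_g=h_g+\int_1(3\gamma-p),\qquad u_z=2h_z,$$

$$b=\sum_{j\in S}u_j+u_e+h_g+h_z .$$

Consider the problem of Theorem 1 with these bounds and with the positive integer coefficients $c_j+\Lambda$. While the slack is positive, each variable rises with speed $c_j+\Lambda\ge1$ until it meets its upper bound. The slack therefore vanishes exactly at the time $t_0$. At that time $S$ and $e$ are at their upper bounds, $g=h_g$ and $z=h_z$.

The three phases follow. The variable $g$ stops at its upper bound after the first, and $e$ stops at zero after the second. The variable $z$ travels a distance less than $t_0\le h_z$, so it meets neither bound. Conditions (3) and (4) hold with the positive price $p+\Lambda$. This motion is thus a part of the multiplex path, and it contains $2^k$ ascents of $x_1$. Every arrival of $x_1$ at $u_1$ ends a step.

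Finally, multiply $b$ and all upper bounds by their common denominator $6\Delta$. This only dilates the path. ∎

**6. Estimates of the Number of Steps.** We prove the two upper bounds of Theorem 2, writing $a_j$ for $a_{1j}$. Translations and changes of sign preserve lengths. We may therefore suppose that every variable with exactly one finite bound is subject to $x_j\ge0$. On each step, let $p(t)$ be the price at its starting point.

**Lemma 5.** *Let $x_j\ge0$ be a basic variable with no upper bound. Then $x_j(t)=0$ if and only if $x_j$ has vanished at some time in $[0,t]$ and*

$$\int_s^t(c_j-a_jp)\le0\qquad\text{for all }s\in[0,t]. \tag{8}$$

Proof. By (3) we have $\dot x_j\ge c_j-a_jp$, with equality while $x_j>0$. So the integral is at most $x_j(t)-x_j(s)\le x_j(t)$. If $x_j(t)>0$ and $s$ is the last zero of $x_j$ before $t$, the integral equals $x_j(t)$. ∎

*The bound $2^{\kappa+1}N^3$.* We count the sets $Z$ of Lemma 1. Among the variables of Lemma 5, the set of those that have already vanished increases with time, so it takes at most $N$ values.

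The indices with $a_j>0$ that satisfy (8) form an initial segment in the order of the ratios $c_j/a_j$. Those with $a_j<0$ form a final segment. Each segment can be chosen in at most $N$ ways. For $a_j=0$ and $t>0$, condition (8) does not depend on $t$. The two-sided variables and the dependent variable contribute a factor at most $2^{\kappa+1}$. This proves the bound.

*The bound $N(N+1)/2$.* Let $\kappa=0$. If $x_N$ has no finite bound, then $p=0$ and there are at most $n$ steps. Suppose therefore that $x_N\ge0$. The function

$$\psi_x(p)=\sum_{l=1}^n a_l[c_l-a_lp]_l$$

is continuous and nonincreasing. In accordance with (4), we choose $p=0$ if $x_N>0$. If $x_N=0$, we choose the least $p\ge0$ with $\psi_x(p)\le0$. A time is called *new* if some variable vanishes then for the first time.

**Lemma 6.** *A variable $x_j$ that leaves zero at the time $s$ does not decrease before the first new time $s'>s$. (If there is no such time, put $s'=\infty$.)*

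Proof. The point $y=x(s)$ is the start of a step. The case of a basic variable with $a_j=0$ is trivial. Otherwise put $\rho=c_j/a_j$ if $j\le n$, and $\rho=0$ if $j=N$.

The $l$-th term of $\psi_x(\rho)$ can depend on $x$ only if $x_l$ has a bound, $a_l\ne0$ and $c_l-a_l\rho<0$. Call such an index *critical*. A critical term is zero when $x_l=0$, and it has the sign of $-a_l$ when $x_l>0$.

Case I. *Either $j=N$, or $j\le n$ and $a_j>0$.* Suppose first that $y_N>0$. Then $j\le n$, the price at $y$ is zero, and $c_j>0$. If $s>0$, the variable $x_j$ was strictly increasing just before $s$, which contradicts $y_j=0$. So $s=0$. The slack then stays positive on $[0,s')$, and the assertion follows.

Now let $y_N=0$. We have $\rho\ge0$ and $\psi_y(\rho)<0$. For $j=N$ this follows from (4), since the slack leaves zero. For $j\le n$, the price $p$ at $y$ satisfies $0\le p<\rho$ and $\psi_y(p)\le0$, and the $j$-th term decreases strictly between $p$ and $\rho$.

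We show by induction that $\psi_x(\rho)\le\psi_y(\rho)$ at the starting point $x$ of every step that begins in $[s,s')$. This inequality implies $p\le\rho$ on that step. A critical term could exceed its value at $y$ in only two situations.

1. We have $a_l>0$ and $y_l>0$, and $x_l$ has since become zero. All integrals of $\rho-p$ over intervals ending at $s$ are nonpositive: for $j\le n$ by Lemma 5, and for $j=N$ because $p\ge0$. Since
$$c_l-a_lp=(c_l-a_l\rho)+a_l(\rho-p),$$
the index $l$ satisfies (8) at the time $s$. As $y_l>0$, Lemma 5 shows that $x_l$ has not vanished up to $s$. So it cannot vanish before $s'$.

2. We have $a_l<0$ and $y_l=0$, and $x_l$ has since become positive. But $p\le\rho$ on the preceding steps since $s$, so $c_l-a_lp<0$ on them, and $x_l$ has remained zero.

Neither situation occurs, and the induction is complete. For $j\le n$, the inequality $p\le\rho$ gives $\dot x_j\ge0$. For $j=N$, it gives $p=0$ and $\dot x_N=-\psi_x(0)>0$.

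Case II. *$j\le n$ and $a_j<0$.* If $\rho<0$, then $c_j-a_jp>0$ at all times. Let $\rho\ge0$. The price at $y$ exceeds $\rho$, so $y_N=0$ and $\psi_y(\rho)>0$.

We show by induction that $x_N=0$ and $\psi_x(\rho)\ge\psi_y(\rho)$ at the start of every step that begins in $[s,s')$. These relations imply $p>\rho\ge0$. Hence the slack stays zero on that step, and $x_j$ increases.

By Lemma 5, all integrals of $p-\rho$ over intervals ending at $s$ are nonpositive. A critical variable with $a_l<0$ and $y_l>0$ therefore satisfies (8) at $s$. It has never vanished, and so it stays positive before $s'$. A critical variable with $a_l>0$ and $y_l=0$ stays zero as long as $p>\rho$. Thus no term falls below its value at $y$, which completes the induction. ∎

Order the variables that ever vanish according to their first zeros, and consider the $i$-th of them. By Lemma 6, each of its later arrivals at zero is separated from the preceding departure by a new time. These new times are distinct and later than its first zero, so there are at most $N-i$ of them. Every step ends with the arrival of some variable at zero. The number of steps is therefore at most

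$$\sum_{i=1}^N(1+N-i)=\frac{N(N+1)}2 .$$

**7. An Example with Quadratically Many Steps.** Take the block $x_1,\dots,x_q\ge0$ with $c_j=-j$ and no upper bounds. Put $\nu=3q+1$ and $M=4\nu q$. Adjoin the following variables:

- $z$, with coefficient $0$ and a lower bound only;
- $g_1,\dots,g_q$, with coefficient $M$ and upper bounds only;
- $e_1,\dots,e_q$, with coefficient $-M$ and lower bounds only.

The sum of all variables is kept constant. We prescribe $q$ rounds, each of which begins and ends with the block at zero.

In the first part of round $i$, the variables $g_1,\dots,g_i$ and $e_1,\dots,e_{i-1}$ rest, and the other adjoined variables move. The environment is $(W+1,-M)$ with $W=2(q-i)+1$. By Lemma 3(b), $p\le-2q$. We let this part last one unit of time, after which $x_1>\dots>x_q>0$.

In the second part $e_i$ also rests, so the environment is $(W,0)$. When exactly $x_1,\dots,x_l$ are positive, the price is

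$$p=-\frac{l(l+1)}{2(W+l)}\ge-\frac l2 .$$

So $x_l$ falls, the variables of higher index stay at zero, and the differences $x_j-x_{j+1}$ with $j<l$ grow. The variables thus vanish at $q$ distinct times. The round ends when $x_1$ vanishes.

By Lemma 3(a), $|p|<M$ throughout. Hence the $g_i$ rise and the $e_i$ fall until they are stopped. Place their bounds at the values they have at the prescribed stopping times, and place the bound of $z$ below all values of $z$. The prescribed motion is then the path of an auxiliary problem, and it ends with $d=0$. Lemma 2 turns this into a problem with $m=1$, $N=3q+2$, $\kappa=0$ and at least $q^2$ steps. Theorem 2 is proved. ∎

## II. PROBLEMS WITH TWO EQUATIONS AND NONNEGATIVE VARIABLES

**1. Construction of the Problem.** In Part I, the upper bounds allowed a block to be emptied in a fixed time, whatever had happened to it before. We now obtain the same effect from one inequality shared by all the variables to be emptied. The repetitions will no longer be exact, and we shall estimate their errors.

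Throughout this part, the constants in $O(\cdot)$ are absolute. Let $K$ be a sufficiently large absolute integer, to be fixed in Sec. 3. Put

$$\sigma=400k,\qquad\theta=\frac1{20\sigma},\qquad T_j=\theta^{-j},\qquad\delta_j=(\theta/K)^j,\qquad R=k/\delta_k,\qquad\mu_j=\frac1{R^jT_j}.$$

Then $R\ge400k$ and $\mu_{j+1}\le\mu_j/R$. For $1\le j\le k$ we also have $k/R\le\delta_j$ and $\delta_j/\theta\le1/K$.

We use six types of variables, described by the following numbers.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $f_i$ | $1$ | $-2$ | $1$ | $1$ | $-2$ | $1$ |
| $s_i$ | $-1$ | $1$ | $-1$ | $-1$ | $1$ | $-1$ |
| $t_i$ | $1$ | $1+2\theta$ | $1+3\theta$ | $2$ | $2+2\theta$ | $2+3\theta$ |

Let $a_i$ be the least positive multiple of $R^{-2}$ such that $Ra_i^2\ge|f_i|(t_i+2+s_i)$. The excess in this inequality is $O(1/R)$. Putting $w_i=a_i^2$ and $r_i=|f_i|/(Rw_i)$, we get

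$$2\le Rw_i\le11,\qquad\tfrac16\le r_i\le\tfrac12,\qquad r_i(t_i+2+s_i)=1+O(1/R). \tag{9}$$

The basic variables are $z\ge0$ and $x_{ji}\ge0$, where $j=1,\dots,k$ is the *level* and $i=1,\dots,6$ is the type. Consider the auxiliary problem of maximizing $-\sum a_ir_iR^jx_{ji}$ subject to

$$z+\sum s_ia_ix_{ji}=\sigma/\mu_k,\qquad\qquad\sum\mu_ja_ix_{ji}\le\sigma/R. \tag{10}$$

The inequality gives $\sum a_ix_{ji}\le\sigma/(R\mu_k)$. Hence $z$ is positive at every feasible point.

Write $\xi_{ji}=x_{ji}/a_i$, and call $\ell_j=\sum_iRw_i\mu_j\xi_{ji}$ the *load* of level $j$. The inequality in (10) says that $\sum_j\ell_j\le\sigma$. By (9), we therefore always have

$$\xi_{ji}\le\tfrac12\sigma R^jT_j. \tag{11}$$

Let $p$ and $y\ge0$ be the prices of the two constraints (10) at the current point. By (3) we have $\dot z=-p$, and so

$$\dot\xi_{ji}=\big[-r_iR^j-s_ip-\mu_jy\big]_{ji},\qquad p=\sum s_iw_i\dot\xi_{ji}. \tag{12}$$

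In particular, $\dot\xi_{ji}\le|p|$ for every variable.

**2. Estimates of the Prices.** Let $\varphi_j$ be the sum of the $f_i$ over the positive variables of level $j$. Thus $|\varphi_j|\le4$.

**Lemma 7.** *The following statements hold at every feasible point.*

*(a) If level $j$ contains a positive variable, then $\mu_jy\le2|p|$.*

*(b) If $\ell_j+\dots+\ell_k<\sigma$, then $\mu_jy\le2|p|/R$.*

*(c) If $\varphi_l=0$ for all $l>j$, then $p=R^{j-1}\big(\varphi_j+O(k/R)\big)$.*

Proof. (a) It suffices to treat the lowest level $j$ that contains a positive variable. Suppose that $\mu_jy>2|p|$. Then $y>0$, and (4) gives $\sum_{l,i}Rw_i\mu_l\dot\xi_{li}=0$. On the levels $l\le j$ all velocities are nonpositive, and the positive variable has $\dot\xi_{ji}<-|p|$. By (9), the sum is therefore less than

$$-2\mu_j|p|+66k\mu_{j+1}|p|\le0,$$

a contradiction.

(b) If $y>0$, the total load equals $\sigma$. Some level below $j$ then contains a positive variable, and we apply (a) to that level.

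(c) Put $\Phi=\sum_l\varphi_lR^{l-1}$. By (a), a positive variable satisfies $|\dot\xi_{li}+r_iR^l|\le3|p|$. A variable at zero satisfies $0\le\dot\xi_{li}\le|p|$. Since $-s_iw_ir_iR^l=f_iR^{l-1}$, the second equation of (12) gives

$$|p-\Phi|\le198k|p|/R .$$

Hence $|p|\le2|\Phi|$ and $p=\Phi\,(1+O(k/R))$. Under the hypothesis of (c), $\Phi=R^{j-1}(\varphi_j+O(1/R))$, and the assertion follows. ∎

**3. Proof of Theorem 3.** A *run of level $j$* is a time interval of length $3T_j$ with the following two properties.

1. Throughout the interval, $\varphi_l=0$ and $\ell_l\le300$ for all $l>j$.
2. At its beginning, $\xi_{ji}=r_iR^jT_j(t_i+\eta_i)$ with $|\eta_i|\le\delta_j$, for $i=1,\dots,6$.

Nothing is assumed about the levels below $j$.

**Lemma 8.** *During a run of level $j$, the six variables of that level vanish at six distinct times. If $j\ge2$, the run contains two disjoint runs of level $j-1$.*

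Proof. Measure time from the beginning of the run. By Lemma 7(c), $|p|=O(R^{j-1})$. By (12) and Lemma 7(a), a positive variable of level $j$ has velocity $-r_iR^j(1+O(1/R))$, and a variable of that level at zero stays there. So $\ell_j\le 99$ throughout, and the variable of type $i$ vanishes at the time $T_j(t_i+O(\delta_j))$.

Since $\delta_j/\theta\le1/K$, these six times lie within the run and occur in the order of the types, provided $K$ is large. They divide the run into seven phases, on which $\varphi_j$ takes the values

$$0,\ -1,\ 1,\ 0,\ -1,\ 1,\ 0 .$$

Put $\varepsilon=\delta_j/\theta$. A phase with $\varphi_j=-1$ lasts $T_{j-1}(2+O(\varepsilon))$, and a phase with $\varphi_j=1$ lasts $T_{j-1}(1+O(\varepsilon))$. A phase with $\varphi_j=0$ lasts at least $\frac34T_j$. Now let $j\ge2$.

*Emptying level $j-1$.* In a phase with $\varphi_j=0$, Lemma 7(c), applied to $j-1$, gives $|p|=O(R^{j-2})$. Each positive variable of level $j-1$ then falls with speed at least $R^{j-1}/7$, and none leaves zero. By (11), they all vanish within the time $\frac72\sigma T_{j-1}<\frac34T_j$. So level $j-1$ is empty at the beginning of each phase with $\varphi_j=-1$.

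*Filling level $j-1$.* Consider such a phase together with the following phase, in which $\varphi_j=1$. During these two phases,

$$\dot\xi_{j-1,i}\le|p|=R^{j-1}(1+O(\varepsilon)).$$

Hence $\xi_{j-1,i}\le4R^{j-1}T_{j-1}$ and $\ell_{j-1}\le264$. The total load of the levels $j-1,\dots,k$ is thus at most $300k<\sigma$. By Lemma 7(b) and (c), equation (12) becomes

$$\dot\xi_{j-1,i}=R^{j-1}\big[-r_i-s_i\varphi_j+O(\varepsilon)\big]_{j-1,i}.$$

We measure $\xi_{j-1,i}$ in units of $R^{j-1}T_{j-1}$ and use (9).

If $s_i=-1$, the variable stays at zero in the first phase. In the second it rises to

$$1-r_i+O(\varepsilon)=r_it_i+O(\varepsilon).$$

If $s_i=1$, it rises in the first phase to $2(1-r_i)+O(\varepsilon)$. In the second it falls by $1+r_i+O(\varepsilon)$, to

$$1-3r_i+O(\varepsilon)=r_it_i+O(\varepsilon).$$

It does not reach zero on the way, because $r_it_i\ge\frac16$.

At the end of the two phases, property 2 therefore holds for level $j-1$ with $|\eta_i|\le K_0\varepsilon$, where $K_0$ is an absolute constant. All the estimates above require only that $\varepsilon\le1/K$ be below an absolute constant. We fix $K$ large enough for this, and with $K\ge K_0$. Then $|\eta_i|\le K\delta_j/\theta=\delta_{j-1}$.

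The next phase has $\varphi_j=0$ and $\ell_j\le300$, and it lasts at least $\frac34T_j>3T_{j-1}$. It therefore begins with a run of level $j-1$. This applies to both the fourth and the seventh phase. ∎

Start the path at $\xi_{ki}=r_iR^kT_kt_i$, with all lower levels at zero and $z$ determined by (10). This point is feasible, and $[0,3T_k]$ is a run of level $k$. By Lemma 8 it contains $2^{k-1}$ disjoint runs of level 1. Each of these contains the ends of six steps, so there are more than $2^k$ steps.

The proof of Lemma 7 shows that always $|p|\le2|\Phi|\le R^k$. Apply Lemma 2 with $\Lambda=R^k$. The resulting problem has the same path. It has two equations, $6k+1$ basic variables and two slacks, and all its bounds are nonnegativity conditions. The second constraint of (10) bounds the $x_{ji}$, and the first then bounds $z$. Since $\log R=O(k\log 2k)$, the data and the initial point have $O(k^2\log 2k)$ digits. ∎

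**Remark.** A polyhedron given by two independent equations in $N$ nonnegative variables has at most $\binom N2$ bases. On the problems of Theorem 3, every simplex rule that does not cycle therefore needs fewer than $N^2/2$ pivots. It also follows that no example in which the path runs along edges could prove that theorem.

The path considered here is also that of the steepest descent gravitational method of Chang and Murty [3], for a ball of radius zero. The closest earlier result is the exponential lower bound for that method on general linear programmes in [4]. We know of no earlier superpolynomial bound with a fixed number of equations. Langlois, Onwunta and Darbon [5] have recently used the same path as an exact algorithm and shown that no active set recurs. The plan of making a smaller example run twice inside a larger one goes back to Klee and Minty [6].

If steepness is measured instead by the sum of the absolute values of all components, De Loera, Hemmecke and Lee [7, Theorem 2(b)] bound the number of steepest circuit augmentations by the number of circuits of the matrix. For fixed $m$ this is $O(N^{m+1})$, with two-sided bounds allowed. Theorems 1 and 3 show that no such bound holds for the Euclidean length of the multiplex method.

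## References

[1] *J. Abrham:* The multiplex method and its application to concave programming. Czechoslovak Math. J. *12* (1962), 325–345.

[2] *R. Frisch:* The multiplex method for linear programming. Sankhyā *18* (1957), 329–362.

[3] *S. Y. Chang, K. G. Murty:* The steepest descent gravitational method for linear programming. Discrete Appl. Math. *25* (1989), 211–239.

[4] *T. L. Morin, N. Prabhu, Z. Zhang:* Complexity of the gravitational method for linear programming. J. Optim. Theory Appl. *108* (2001), 633–658.

[5] *G. P. Langlois, A. Onwunta, J. Darbon:* Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions. arXiv:2610.30300 (2026).

[6] *V. Klee, G. J. Minty:* How good is the simplex algorithm? In: Inequalities III, Academic Press, New York 1972, 159–175.

[7] *J. A. De Loera, R. Hemmecke, J. Lee:* On augmentation algorithms for linear and integer-linear programming: from Edmonds–Karp to Bland and beyond. arXiv:1408.3518 (2014).

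## Резюме

ЧИСЛО ШАГОВ МЕТОДА МУЛЬТИПЛЕКСА В ЗАДАЧАХ С ОДНИМ ИЛИ ДВУМЯ УРАВНЕНИЯМИ

Рассматривается наибольшее число шагов метода мультиплекса в задачах линейного программирования с $N$ переменными и фиксированным числом уравнений $m\ge1$. Если $m=1$ и ни для одной переменной не заданы две конечные границы, это число имеет порядок $N^2$. Если допускаются двусторонние ограничения или если $m\ge2$, оно растет экспоненциально по $N$.
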